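# Posterior Consistency of Factor Dimensionality and Sparsity Pattern in Overcomplete Factor Models with Random Sparse Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian factor model with $p$ variables and $k$ factors, each loading on $s$ variables, has fewer loadings than covariances until $k$ is about $p^2/(2s)$. We show that random models of this kind can be learned from polynomially many observations up to any fixed fraction of that limit, although $k$ may far exceed $p$. Let $s$ be known, with $\log^7p\le s\le p/\log^5p$. Let the supports be uniformly random, the nonzero loadings be drawn independently from a symmetric, bounded, subexponential density with unit variance, and the noise variances be at most $p^4$. If $k\le\rho p^2/(2s)$ for a fixed $\rho<1$, then $p^{C/(1-\rho)}$ observations determine $k$ and the whole zero pattern with high probability. The posterior under the matching spike and slab prior concentrates on both. Conversely, at the largest such $k$, no method recovers the pattern from $s(p/s)^{2/(1-\rho)-\epsilon}$ observations. Thus the exponent of the sample size for pattern recovery has exact order $1/(1-\rho)$ when $s\le p^{1-\gamma}$ for a fixed $\gamma>0$. No claim of computational efficiency is made.

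**Keywords:** factor dimensionality, overcomplete factor model, posterior consistency, sample complexity, selection consistency.

## 1 Introduction

We observe $n$ independent copies $\mathbf Y_{1:n}$ of a $p$-dimensional vector

$$\mathbf Y\sim\mathsf N(0,\Sigma),\qquad \Sigma=BB^\top+\Psi, \tag{1.1}$$

where $B$ is a $p\times k$ loading matrix with $s$ nonzero entries in each column and $\Psi$ is diagonal and positive. We want to know how many factors there are, and which variables load on each.

The usual answers to the first question rest on an eigengap. Cai et al. (2015) found the size of $\lambda_k(BB^\top)$ needed for rank detection under row sparsity. On the Bayesian side, Ročková and George (2016) bounded the posterior number of factors from above, and Gao and Zhou (2015) obtained rank consistency for orthogonal loadings. Ohn and Kim (2022) proved posterior consistency of the factor dimensionality for column-sparse loadings, and Ohn et al. (2024) adapted to unknown row sparsity.

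Ohn and Kim (2022) define the factor dimensionality as the number of nonzero columns of $B$. They assume $k<p/2$, describe this restriction as technical, and leave entry-level selection open. Unlike the rank, their definition remains meaningful when $k>p$. In that *overcomplete* case there is no eigengap, and the only evident obstruction is that $ks$ loadings cannot be determined by fewer than $ks$ covariances. This leaves room for about $p^2/(2s)$ factors.

Identifiability theory treats exactly known covariance matrices, usually with a prescribed zero pattern (Anderson and Rubin, 1956; Bekker and ten Berge, 1997; Sturma et al., 2025). It does not give a sample size. Near the parameter count there are $\exp(\Theta(p^2\log(p/s)))$ competing patterns, and one of them could come exponentially close to an identifiable $\Sigma$.

The closest finite-sample result that we know is due to Abrahamsen and Rigollet (2018); see also Neyshabur and Panigrahy (2013). Their efficient algorithm recovers a sparse, possibly overcomplete $B$ by using pairs of variables that share exactly one factor. For random supports such pairs disappear once $k\gg p^2\log p/s^2$, which is short of the parameter count by a factor of order $s/\log p$. Bresler et al. (2025) study the related problem of recovering a random hypergraph with bounded edge size from its graph projection.

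Our main contribution closes this gap statistically. For random loadings and known $s$ in the range stated above, polynomially many observations recover $k$ and every zero of $B$ whenever $k\le\rho p^2/(2s)$ with $\rho<1$ fixed. The degree of the polynomial is $O(1/(1-\rho))$, and for $s\le p^{1-\gamma}$ we prove that pattern recovery requires this order.

Section 2 gives the assumptions and the prior. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

### 1.1 Notation

The $j$th column of $B=(\beta_{aj})$ is $\beta_j$, and its support is $S_j$. Put $N(a):=\{j:a\in S_j\}$. A pair $(a,j)$ with $a\in S_j$ is a *slot*. The *pattern* $\mathsf S(B)$ is the unordered collection of supports, and $\mathsf K^+(B)$ is the number of nonzero columns. Primes denote the same objects for a matrix $B'$.

We write $B_{U,I}$ for a submatrix, $B_U$ for the rows in $U$, and $G^+$ for the pseudoinverse of $G$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$.

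Let $\Phi(B):=((BB^\top)_{ab})_{a<b}$. Its derivative is

$$J_BX:=\big((BX^\top+XB^\top)_{ab}\big)_{a<b},$$

whose domain is always the space of matrices supported on the slots of $B$. Then

$$\Phi(B+X)=\Phi(B)+J_BX+\Phi(X),\qquad \|J_B\|\le2\|B\|_{\rm F},\qquad\|\Phi(X)\|\le\|X\|_{\rm F}^2. \tag{1.2}$$

The numbers $\rho\in(0,1)$ and $L\ge1$ are fixed, and $p$ is sufficiently large in terms of them. Constants $c,C,c_0,C_1,\dots$ depend only on $L$. The symbols $C_\rho$, $O(\cdot)$ and $o(\cdot)$ may also depend on $\rho$.

## 2 Assumptions and prior distribution

### 2.1 Assumptions

**(A1)** $s\ge\log^7p$.

**(A2)** The pattern is *$\rho$-admissible*: for all $j\ne l$ and $a\ne b$,

$$|S_j|=s,\qquad |S_j\cap S_l|\le\omega:=s/\log^4p,\qquad |N(a)\cap N(b)|\le\rho s/2.$$

**(A3)** The nonzero loadings are independent with a common symmetric density $f\le L$. They have variance one and satisfy $\mathbb E\,e^{|\beta_{aj}|/L}\le2$.

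The pattern in (A2) is deterministic. Counting pairs of variables gives $k\le(\rho+o(1))p^2/(2s)$ and $|N(a)|\le p$. In particular, the number of slots $D:=ks$ is at most $0.6p^2$. Assumption (A3) covers the normal and Laplace laws, and it places no lower bound on individual loadings.

### 2.2 Prior and its properties

Let $\bar k:=\lfloor\rho p^2/(2s)\rfloor$. The prior $\Pi$ draws the number of factors uniformly from $\{1,\dots,\bar k\}$. The supports are independent uniform $s$-subsets of $[p]$, and the nonzero loadings are independent draws from a density $f$ as in (A3). Independently, $\Psi$ has any law with $\Pi(\|\Psi\|>p^4)\le p^{-3}$.

The first lemma shows that (A2) is typical throughout this range of $k$.

**Lemma 2.1.** *If $\log^7p\le s\le p/\log^5p$ and $k\le\bar k$, then $k$ independent uniform supports form a $\frac{1+\rho}2$-admissible pattern with probability at least $1-p^{-3}$.*

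The second lemma gives polynomial conditioning of the derivative, even after some rows are deleted.

**Lemma 2.2.** *Assume (A1)–(A3). Let $A\subset[p]$, possibly empty, satisfy $|S_j\cap A|\le(1-\rho)s/10$ for all $j$. For $x>0$, with probability at least $1-C_\rho/x-p^{-9}$, the map $J=J_{B_{A^c}}$ is injective and $\|J^+\|_{\rm F}^2\le xk$.*

**Definition 2.3.** A matrix $B$, with any number of columns, is *regular* if:

- **(R1)** its pattern is $\rho$-admissible, $|\beta_{aj}|\le\log^2p$, and $0.9s\le\|\beta_j\|^2\le1.1s$;
- **(R2)** $\|B_{[p]\setminus\{a\},N(a)}\|\le2\sqrt s$ for all $a$;
- **(R3)** $\|J_BX\|\ge p^{-4}\|X\|_{\rm F}$ for all $X$ in the domain of $J_B$.

This class depends only on $p,s,\rho$, and its members satisfy $\|B\|_{\rm F}\le p$.

## 3 Asymptotic properties of the posterior distribution

### 3.1 Separation of loading matrices

The following theorem takes the place of the eigengap.

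**Theorem 3.1.** *Assume (A1)–(A3). There is $C_*$, depending only on $L$, such that the following holds with probability at least $1-p^{-4}$. The matrix $B$ is regular, and every regular $B'$ with at most $k$ columns and*

$$\|\Phi(B')-\Phi(B)\|\le p^{-C_*/(1-\rho)}$$

*has exactly $k$ columns and $\mathsf S(B')=\mathsf S(B)$. Moreover, after a signed permutation of its columns,*

$$\|B'-B\|_{\rm F}\le2p^4\|\Phi(B')-\Phi(B)\|.$$

The proof sorts competitors $B'$ by the number $g$ of directions in which the tangent space at $B$ leaves the tangent space at $B'$. Each such direction makes a near coincidence less likely by a power of $p$. The central step is that, at polynomial resolution, only $p^{Cg/(1-\rho)}$ competitors have a given $g$.

Comparing tangent spaces is a standard route to qualitative identifiability (Chiantini and Ottaviani, 2012). Comparing spans of columns is standard in dictionary learning (Garfinkle and Hillar, 2019). The idea that a sparse matrix of low rank has a short description comes from Golovnev et al. (2018). The path expansion in the proof of Lemma 2.2 is in the spirit of Massoulié (2014).

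Let $\hat\phi$ be the vector of entries above the diagonal of $n^{-1}\sum_i\mathbf Y_i\mathbf Y_i^\top$. Let $\hat B$ be a regular matrix with the fewest columns subject to $\|\Phi(\hat B)-\hat\phi\|\le p^7/\sqrt n$, with $\hat B=0$ if there is none.

**Corollary 3.2.** *Assume (A1)–(A3), $\|\Psi\|\le p^4$ and $n\ge p^{(2C_*+15)/(1-\rho)}$. With probability at least $1-p^{-3}$ over $B$ and the data,*

$$\mathsf K^+(\hat B)=k,\qquad\mathsf S(\hat B)=\mathsf S(B),$$

*and $\|\hat B-B\|_{\rm F}\le4p^{11}/\sqrt n$ after a signed permutation of columns.*

The estimator uses $s$ and $\rho$, but not $k$, $f$ or $\Psi$.

### 3.2 Posterior consistency of the factor dimensionality and the pattern

Let $\mathbb P_k$ be the joint law under which $(B,\Psi)$ is drawn from $\Pi$ conditioned on $\mathsf K^+(B)=k$, and the data follow (1.1). In posterior probabilities, $B'$ denotes the posterior variable.

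**Theorem 3.3.** *Let $\log^7p\le s\le p/\log^5p$ and $n\ge p^{(4C_*+30)/(1-\rho)}$. Then*

$$\max_{1\le k\le\bar k}\ \mathbb E_k\Big[\Pi\big(\mathsf K^+(B')\ne k\ \text{ or }\ \mathsf S(B')\ne\mathsf S(B)\,\big|\,\mathbf Y_{1:n}\big)\Big]\le\frac6p.$$

By Markov's inequality, for each $k$ the posterior is consistent outside a set of parameters whose conditional prior probability tends to zero. The prior on $k$ carries no complexity penalty.

*Remark 1.* Take $s=\lfloor\sqrt p\rfloor$. Eigengap arguments require $k\le p$, and pairs of variables sharing exactly one factor exist only for $k=O(p\log p)$. Theorem 3.3 allows $k=0.49p^{3/2}$, whereas at $k=0.51p^{3/2}$ the loadings outnumber the distinct entries of $\Sigma$.

### 3.3 Lower bounds on the sample size

**Theorem 3.4.** *Let $\log^7p\le s\le p/\log^5p$ and fix $\epsilon>0$. If*

$$n\le s\,(p/s)^{\frac2{1-\rho}-\epsilon},$$

*then every possibly randomized estimator $\hat{\mathsf S}$ satisfies $\mathbb P_{\bar k}(\hat{\mathsf S}=\mathsf S(B))\to0$, even if $\Psi$ is known. In particular, the posterior probability of the true pattern tends to zero in mean.*

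Let $n^*$ be the smallest sample size at which the pattern can be recovered with $\mathbb P_{\bar k}$-probability at least $1/2$. For $\log^7p\le s\le p^{1-\gamma}$, Theorems 3.3 and 3.4 give

$$\frac{2\gamma}{1-\rho}-o(1)\ \le\ \frac{\log n^*}{\log p}\ \le\ \frac{4C_*+30}{1-\rho}+o(1).$$

A similar barrier applies to the dimensionality alone when the noise is large and overcounting must be controlled for all sparse loadings.

**Proposition 3.5.** *Let $\rho>1/2$ and $\log^7p\le s\le p/\log^5p$. Put $q:=\lceil\rho/(1-\rho)\rceil$ and $m:=p/(s\log^2p)$. Suppose that the entries of $\Phi(B)$ are bounded by $p$ in absolute value and that $\Psi=p^4I$. Then there is a matrix $B'$ with at most $(1-1/q+o(1))p^2/(2s)$ columns, each having at most $s$ nonzero entries, with the following property. For $n\le m^{2q-2}$, the laws of $\mathbf Y_{1:n}$ under $\Sigma$ and under $B'B'^\top+\frac12p^4I$ have total variation distance $o(1)$.*

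The bound on $\Phi(B)$ holds with $\mathbb P_{\bar k}$-probability tending to one, and $1-1/q<\rho$. Hence a rule that rarely overcounts, uniformly over $s$-sparse loadings, must undercount here by a constant fraction. We do not claim that $\hat B$ has this uniform property. The exponent is familiar from sparse approximation (Akçakaya and Tarokh, 2008).

## 4 Concluding remarks

For random sparse loadings, the number of factors and their supports can be learned well beyond the rank of the covariance matrix. The range of polynomial sample size extends to every fixed fraction of the parameter count. Theorem 3.4 shows that pattern recovery there is impossible in the setting $n<p$ of Ohn and Kim (2022).

Several questions remain. The constant $C_*$ is large, and we have not determined the exact exponent. We also have no lower bound for estimating $k$ alone when only random loadings are considered. Theorem 3.3 requires known $s$ and a correctly specified slab, so it does not cover the Indian buffet prior. Finally, we do not know whether recovery near the parameter count is possible in polynomial time.

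## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** The variable $|N(a)\cap N(b)|$ is binomial with mean at most $\rho s/2$. It exceeds $(1+\rho)s/4$ with probability at most $e^{-s/C_\rho}$. With $t=\lceil\omega\rceil$,

$$\mathbb P(|S_j\cap S_l|\ge t)\le(es^2/(pt))^t\le(e/\log p)^{\log^3p}.$$

A union bound finishes the proof. ∎

**Proof of Lemma 2.2.** Delete the rows in $A$, and keep the notation $B,S_j$ for what remains. Put $s_0:=(1-(1-\rho)/10)s$. By truncation and Bernstein's inequality, with probability at least $1-p^{-10}$, for all indices,

$$\beta_{aj}^2\le\kappa:=C\log^2p,\qquad\|\beta_j\|^2\ge s_0-o(s),\qquad\sum_{j\in N(a)\cap N(b)}(\beta_{aj}^2+\beta_{bj}^2)\le\rho s+o(s). \tag{A.1}$$

Condition on absolute values satisfying (A.1). The signs $\varepsilon_{aj}$ remain independent and uniform. Write $\varepsilon_j^e:=\prod_{a\in e}\varepsilon_{aj}$, and set $q:=(1+\rho)/2$ and $r:=\lceil12\log p/\log(1/q)\rceil$.

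Let $\mathbf 1_{aj}$ be the unit matrix at slot $(a,j)$. Define

$$y_{j,\{a\}}:=\mathbf 1_{aj},\qquad y_{j,\{a,b\}}:=\beta_{bj}\mathbf 1_{aj}+\beta_{aj}\mathbf 1_{bj}.$$

Identify a vector $M$ indexed by pairs with a symmetric matrix having zero diagonal. The $j$th column of $J^\top M$ is $(M\beta_j)|_{S_j}$. Equivalently,

$$J^\top M=\sum_eM_e\sum_{j:\,e\subset S_j}y_{j,e}.$$

*Step 1: solving in one column.* Let $y=y_{j,e}$, viewed as a vector. Let $F\supset e$ be a set of forbidden rows with $|F\cap S_j|\le1+r\omega$. These rows carry squared norm at most $\kappa(1+r\omega)=o(s)$.

Using absolute values only, split $\beta_j|_{S_j\setminus F}=u_1+u_2$ into disjointly supported vectors whose squared norms differ by at most $\kappa$. Put $v_i=u_i/\|u_i\|^2$ and $x\odot z:=xz^\top+zx^\top$, and define

$$M:=\tfrac12\,y\odot(v_1+v_2)-\tfrac12\langle y,\beta_j\rangle\,v_1\odot v_2 .$$

This matrix has zero diagonal and satisfies $M\beta_j=y$. Since $\langle y,\beta_j\rangle^2\le2\kappa\|y\|^2$,

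$$\sum_{e'}M_{e'}^2\le\nu\|y\|^2,\qquad\nu:=(1+o(1))/s_0.$$

Every pair $e'$ with $M_{e'}\ne0$ lies in $S_j$ and has a point outside $F$. Furthermore, $M_{e'}$ equals $\varepsilon_j^{e\triangle e'}$ times a number that does not depend on the signs.

*Step 2: propagating the error.* Fix a slot $(a,j_0)$ and put $e_0=\{a\}$. The path $(e_0,j_0)$ has weight $1$. Given a path $(e_0,j_0,\dots,e_t,j_t)$ of weight $w$, apply Step 1 to $y_{j_t,e_t}$ with

$$F=\{a\}\cup S_{j_0}\cup\dots\cup S_{j_{t-1}},$$

and call the result $M$. Extend the path by each $(e_{t+1},j_{t+1})$ with $M_{e_{t+1}}\ne0$, $e_{t+1}\subset S_{j_{t+1}}$ and $j_{t+1}\ne j_t$. Give the extension weight $-wM_{e_{t+1}}$.

Since $e_{t+1}\not\subset F$, the column $j_{t+1}$ is new. Thus the columns on a path are distinct, and Step 1 applies for all $t<r$.

Summing over paths of length $t$, put $E_t:=\sum w\,y_{j_t,e_t}$ and $M^{(t)}:=\sum wM$. By construction,

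$$E_0=\mathbf 1_{aj_0},\qquad E_t=J^\top M^{(t)}+E_{t+1}.$$

*Step 3: orthogonality.* Let $t\ge1$. A path contributing to coordinate $(b,j)$ of $E_t$ has $j_t=j$ and $b\in e_t$. Its contribution is a constant times

$$\varepsilon_j^{e_t\setminus\{b\}}\prod_{i<t}\varepsilon_{j_i}^{e_i\triangle e_{i+1}}.$$

This monomial determines the path. Each $e_i\triangle e_{i+1}$ is nonempty, so the monomial reveals the set of columns used, and it also reveals $e_t$. Among $j_0,\dots,j_i$, only $j_i$ has a support containing $e_{i+1}$. We can therefore read off $j_{t-1},e_{t-1},j_{t-2},\dots$ in turn. The same argument applies to each coordinate of $M^{(t)}$.

Distinct monomials are orthogonal. By (A.1) and Step 1, each extension multiplies $\sum w^2\|y_{j_t,e_t}\|^2$ by at most $\nu(\rho s+o(s))\le q$. Hence

$$\mathbb E\|E_t\|_{\rm F}^2\le q^t,\qquad\mathbb E\sum_e(M_e^{(t)})^2\le\nu q^t.$$

*Step 4: conclusion.* Let $R$ and $E$ be the operators that send each $\mathbf 1_{aj_0}$ to the corresponding $\sum_{t<r}M^{(t)}$ and $E_r$. Then

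$$J^\top R=I-E,\qquad\mathbb E\|E\|_{\rm F}^2\le Dq^r\le p^{-10},\qquad\mathbb E\|R\|_{\rm F}^2\le C_\rho k.$$

If $\|E\|\le1/2$, then $J$ has a left inverse of Frobenius norm at most $2\|R\|_{\rm F}$. Among left inverses, $J^+$ has the smallest Frobenius norm. Markov's inequality completes the proof. ∎

### A.2 Properties of the true loading matrix

We use the independent-entry case of the results of Brailovskaya and van Handel (2024, Theorems 2.14 and 3.12 in the arXiv numbering), with the accompanying explicit bounds for the free model.

**Lemma A.1 (Brailovskaya and van Handel).** *Let $G$ have at most $p$ rows and at most $p$ columns. Suppose its entries are independent, centered, bounded by $R$ and of variance at most one. Suppose the variances sum to a number in $[s_1,s]$ in each column, and to at most $s_2<s_1$ in each row. With probability at least $1-p^{-10}$, every unit vector $x$ satisfies*

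$$\sqrt{s_1}-\sqrt{s_2}-\Delta\le\|Gx\|\le\sqrt s+\sqrt{s_2}+\Delta,$$

*where $\Delta=C\{s^{1/4}\log^{3/4}p+(Rs)^{1/3}\log^{2/3}p+R\log p\}$.*

We apply it after truncating the loadings symmetrically at $R=C\log p$. Then $\Delta=o(\sqrt s)$ by (A1).

Put $T:=\lceil20/(1-\rho)\rceil$. A *random partition* assigns the rows independently and uniformly to blocks $A_1,\dots,A_T$. A partition is *balanced* for a regular matrix if, for every block $A$ and column $j$,

$$s/(2T)\le|S_j\cap A|\le2s/T,\qquad\|\beta_j|_A\|^2\le s/10.$$

By Bernstein's inequality, a random partition is balanced for any given regular matrix with probability at least $1-p^{-10}$.

For a row $a$ in block $A$, let $Q_a$ be the orthogonal projection of $\mathbb R^{A^c}$ onto the orthogonal complement of the range of $B_{A^c,N(a)}$. A balanced partition is *suitable* for $B$ if every block $A$ has the following two properties.

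**(G1)** The smallest singular value of $J_{B_{A^c}}$ is at least $p^{-4}$.

**(G2)** For all $a\in A$, all $U\subset[p]$ of size $s$, and all $v$ supported on $U\setminus A$,

$$\|Q_av\|\ge c_0\operatorname{dist}\big(v,\ \operatorname{span}\{\beta_j|_{A^c}:j\in N(a),\ |S_j\cap U|>2s/3\}\big).$$

By (A2), at most one column appears in this span. Call $B$ *good* if it is regular and a random partition is suitable for it with probability at least $3/4$.

**Lemma A.2.** *Under (A1)–(A3), for some $c_0>0$ depending only on $L$, the matrix $B$ is good with probability at least $1-p^{-5}$.*

**Proof.** By Markov's inequality, it suffices to bound the joint failure probability over $B$ and the partition by $O(p^{-6})$. Bernstein's inequality gives (R1), and Lemma A.1 gives (R2). Fix a partition satisfying the cardinality bounds above. Lemma 2.2 with $x=p^6$ gives (R3) and (G1). It remains to prove (G2).

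Fix $a\in A$ and put $G:=B_{A^c,N(a)}$. Choose $H\subset A^c$ with $s/20\le|S_j\cap H|\le s/5$ for all $j$; a random subset of density $1/10$ works. Put $H':=A^c\setminus H$. The matrix $G_{H'}$ has at least $0.7s$ slots in each column and at most $s/2$ in each row. With probability $1-O(p^{-10})$, therefore:

- $\|G\|\le2\sqrt s$, and the smallest singular value of $G_{H'}$ is at least $\sqrt s/10$;
- each column of $B$ has at most $s/10$ nonzero entries of modulus below $1/(40L)$.

Given $U$, let $j_*$ be the column in the span in (G2), and put $\bar U:=U\cup S_{j_*}$. If there is no such column, omit the terms involving $j_*$. Let $x(v):=G_{H'}^+v_{H'}$, and let $y(v)$ be $x(v)$ with coordinate $j_*$ set to zero. The vectors $y(v)$ form a space $\mathcal Y_U$ of dimension at most $s$, determined by $G_{H'}$. We claim that

$$\|(Gy)_{\bar U^c}\|\ge c\sqrt s\,\|y\|\qquad\text{for all }U\text{ and all }y\in\mathcal Y_U. \tag{A.2}$$

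This implies (G2). Indeed, the linear map $v\mapsto v-Gx(v)$ on $\mathbb R^{A^c}$ vanishes on the range of $G$ and has norm at most $21$. So $\|v-Gx(v)\|\le21\|Q_av\|$. Outside $\bar U$, this residual equals $-Gy(v)$. By (A.2),

$$\|v-x_{j_*}(v)\beta_{j_*}|_{A^c}\|\le21\|Q_av\|+2\sqrt s\,\|y(v)\|\le C\|Q_av\|.$$

To prove (A.2), condition on $G_{H'}$ and fix a unit vector $y\in\mathcal Y_U$. Let $I:=\{j:y_j^2>\log^{-3}p\}$. Each $j\in I$ has at least

$$s/3-s/10-(|I|+1)\omega\ge s/5$$

slots in rows outside $A\cup\bar U$ and outside the other supports in $I$. Hence $\|(Gy_I)_{\bar U^c}\|\ge c_1\sqrt s\|y_I\|$ with $c_1=1/(130L)$. If $\|y_{I^c}\|\le c_1/8$, it follows that $\|(Gy)_{\bar U^c}\|\ge c_1\sqrt s/4$.

Otherwise, put

$$\sigma_b^2:=\sum_{j\notin I:\,b\in S_j}y_j^2,\qquad W:=\bar U\cup\{b:\sigma_b^2>\log^{-2}p\}.$$

Since $\sum_b\sigma_b^2\le s$, we have $|W|\le2s\log^2p$. Fewer than $t:=\lceil200\log^2p\rceil$ supports meet $W$ in $s/40$ or more points, since otherwise $|W|\ge t(s/40-t\omega)>2s\log^2p$. These columns contribute $o(1)$ to $\|y_{I^c}\|^2$. Every other column has at least $s/40$ slots in $H\setminus W$. Thus $\sum_{b\in H\setminus W}\sigma_b^2\ge cs$.

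The variables $(Gy)_b$, $b\in H$, are independent, with variance at least $\sigma_b^2$ and bounded kurtosis. The Paley–Zygmund inequality gives $\mathbb P((Gy)_b^2\ge\sigma_b^2/2)\ge c$. Chernoff's inequality, with weights at most $\log^{-2}p$, then gives $\sum_{b\in H\setminus W}(Gy)_b^2\ge cs$ except with probability $e^{-cs\log^2p}$.

Take a union bound over at most $p^s$ sets $U$ and over a net of size $C^s$ in each unit sphere. Since $\|G\|\le2\sqrt s$, a sufficiently small constant mesh yields (A.2). A union bound over $a$ finishes the proof. ∎

### A.3 Counting the competitors

Call two regular matrices *close* if, after a signed permutation of columns, their supports agree and their corresponding normalized columns are within $\eta:=p^{-11}$.

**Lemma A.3.** *If $B'$ and $B''$ are close and $\|\Phi(B')-\Phi(B'')\|\le\eta$, then, after that signed permutation, $\|B'-B''\|_{\rm F}\le2p^4\|\Phi(B')-\Phi(B'')\|$.*

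**Proof.** Let $\tilde B$ have columns $t_l\beta_l'$, where $t_l=\|\beta_l''\|/\|\beta_l'\|$. Then $\|\tilde B-B''\|_{\rm F}\le p\eta$, and so $\|\Phi(\tilde B)-\Phi(B')\|\le4p^2\eta$ by (1.2). The latter difference equals $J_{B'}X$, where $X$ has columns $(t_l^2-1)\beta_l'/2$. By (R3),

$$\|\tilde B-B'\|_{\rm F}\le2\|X\|_{\rm F}\le8p^6\eta.$$

Thus $\|B''-B'\|_{\rm F}\le p^{-4}/2$. Now (1.2) and (R3) give the claim. ∎

Fix a good matrix $B$ with $k$ columns. For a regular $B'$ with $k'\le k$ columns, let $P_{B'}$ project onto the range of $J_{B'}$. Define $g(B')$ as the number of singular values of $(I-P_{B'})J_B$ that are at least $p^{-42}$.

**Lemma A.4.** *(i) If $g(B')=0$, then $B'$ is close to $B$.*

*(ii) Let $g\ge1$. A family of regular matrices with at most $k$ columns and $g(B')\le g$, no two of which are close, has at most $p^{C_1Tg}$ members.*

**Proof.** It suffices to consider finite families. Choose a partition that is suitable for $B$ and balanced for at least half of the family, and discard the other members. For (i), choose one that is balanced for the single matrix $B'$.

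Put $\xi:=p^{-31}$. For a row $a$ in block $A$, let

$$Z_a:=Q_aB'_{A^c,N'(a)},\qquad r_a:=\#\{\text{singular values of }Z_a\text{ exceeding }\xi\}.$$

*Step 1: the ranks $r_a$ are small.* We show that every block $A$ satisfies

$$(k-k')s+\sum_{a\in A}r_a\le g(B'). \tag{A.3}$$

Let $X$ be supported on the slots of $B$. Let $X'$ be supported on the slots of $B'$ in the rows $A$, with row $x_a'$ in the span of the first $r_a$ right singular vectors of $Z_a$. Put $\theta:=\|J_BX-J_{B'}X'\|$.

On pairs within $A^c$, the vector $J_{B'}X'$ vanishes. So (G1) gives $\|X_{A^c}\|_{\rm F}\le p^4\theta$. Setting these rows of $X$ to zero leaves a residual of norm at most $3p^5\theta$. Its coordinates between $a\in A$ and $A^c$ are

$$B_{A^c,N(a)}x_a-B'_{A^c,N'(a)}x_a'.$$

Applying $Q_a$ and summing squares gives $\xi\|X'\|_{\rm F}\le3p^5\theta$. Then (R3) gives $\|X\|_{\rm F}\le7p^{10}\theta/\xi$.

Consequently $[J_B,\,-J_{B'}]$ has at least $ks+\sum_{a\in A}r_a$ singular values of size at least $\xi p^{-11}=p^{-42}$. It differs from $[(I-P_{B'})J_B,\,0]$ by a matrix of rank at most $k's$. Weyl's inequality proves (A.3).

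*Step 2: there are few patterns.* Column $l$ of $B'$ has *partner* $\pi(l)=j$ if $|S_l'\cap S_j|>2s/3$. By admissibility, partners are unique and $\pi$ is injective. A slot $(a,l)$ of $B'$ is *stray* if $l$ has no partner or if $a\notin S_{\pi(l)}$.

For a stray slot, the span in (G2) with $U=S_l'$ is zero. The corresponding column of $Z_a$ therefore has squared norm at least $0.8c_0^2s$. On the other hand, (R2) gives $\|Z_a\|_{\rm F}^2\le4sr_a+p\xi^2$. Hence row $a$ has at most $Cr_a$ stray slots. By (A.3), there are at most $CTg$ in total.

Label each partnered column by its partner, and give the other columns unused labels in $[k]$. The slot sets of $B$ and $B'$ now differ in at most $2CTg+(k-k')s$ elements of $[p]\times[k]$. So at most $p^{CTg}$ labelled patterns occur, after enlarging $C$.

There are also at most $(p+1)^{2g}$ possible sequences $(r_a)_{a\in A_1\cup A_2}$. From now on, fix both the labelled pattern and this sequence.

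*Step 3: each row sees few configurations.* Put $u_l:=\beta_l'/\|\beta_l'\|$. If $l$ has a partner, choose the sign so that $\langle u_l,\beta_{\pi(l)}\rangle\ge0$. For $i=1,2$, let $w_{l,i}$ be the component of $u_l|_{A_i^c}$ orthogonal to $\beta_{\pi(l)}|_{A_i^c}$. If there is no partner, let $w_{l,i}:=u_l|_{A_i^c}$.

We claim that, for $a\in A=A_i$, the tuple $(w_{l,i})_{l\in N'(a)}$ is within $p^3\xi$, in every coordinate, of one of at most $p^{Csr_a}$ fixed tuples.

Write $r=r_a$. The matrix $Z_a$ is within $\xi$ in spectral norm of a matrix of rank $r$. Choose $r$ columns of the latter with maximal volume. By Cramer's rule, all its columns are combinations of these with coefficients in $[-1,1]$. Round the corresponding $r$ columns of $B'$ to the grid $\xi\mathbb Z$, restrict them to $A^c$, and let $V$ be the span of their images under $Q_a$. There are at most $p^{Csr}$ possibilities for $V$, and every column of $Z_a$ is within $p^2\xi$ of $V$.

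For $l\in N'(a)$, put $z_l:=u_l|_{A^c}$ if $(a,l)$ is stray, and $z_l:=w_{l,i}$ otherwise. In the first case let $\mathcal E_l:=\mathbb R^{S_l'\setminus A}$. In the second, let $\mathcal E_l$ be the projection of this space orthogonally to $\beta_{\pi(l)}|_{A^c}$. In both cases $z_l\in\mathcal E_l$ and $Q_az_l=Q_a(u_l|_{A^c})$. By (G2),

$$\|Q_az\|\ge c_0\|z\|\qquad(z\in\mathcal E_l).$$

Let $\mathcal F_l\subset\mathcal E_l$ be spanned by the right singular vectors of $(I-P_V)Q_a|_{\mathcal E_l}$ with singular value below $c_0/2$, where $P_V$ projects onto $V$. Then $\operatorname{dist}(z_l,\mathcal F_l)\le2p^2\xi/c_0$. For $z\in\mathcal F_l$ we have $\|P_Vz\|=\|P_VQ_az\|\ge c_0\|z\|/2$.

The space $\mathcal E_l$ is supported in $W_l\setminus A$, where $W_l:=S_l'$ in the stray case and $W_l:=S_l'\cup S_{\pi(l)}$ otherwise. In the latter case $\pi(l)\in N(a)$. By admissibility of both patterns, each row $b\ne a$ lies in at most $s$ of the sets $W_l$. Therefore

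$$\frac{c_0^2}4\sum_{l\in N'(a)}\dim\mathcal F_l\le\sum_{l\in N'(a)}\sum_{b\in W_l\setminus A}(P_V)_{bb}\le sr.$$

The product of $\xi$-nets in the unit balls of the $\mathcal F_l$ thus has at most $p^{Csr}$ points. Since $w_{l,i}$ is a fixed orthogonal projection of $z_l$, the claim follows. When $r=0$, the construction gives a single tuple.

*Step 4: the vectors $w_{l,i}$ distinguish members.* Suppose two regular matrices with this pattern have all their $w_{l,i}$ within $\tau:=p^{-23}$. Let $v$ be the difference of their $l$th normalized columns. If $l$ has no partner, then $\|v\|\le2\tau$.

Otherwise let $b$ be the normalized partner. On $A_i^c$, the vector $v$ is within $\tau$ of some multiple $\lambda_ib$. Balance gives $\|b|_{(A_1\cup A_2)^c}\|\ge2/3$, so $|\lambda_1-\lambda_2|\le3\tau$. Hence $\operatorname{dist}(v,\mathbb Rb)\le5\tau$. Both columns are unit vectors with nonnegative components along $b$, so these components differ by at most $\sqrt{10\tau}$.

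In either case $\|v\|\le\eta$, and the matrices are close.

This also proves (i). If $g(B')=0$, then $k'=k$, all $r_a$ vanish, and there are no stray slots. So the patterns agree, and (G2) gives $\|w_{l,i}\|\le\xi/c_0$. The corresponding vectors for $B$ itself are zero.

*Step 5: combining the rows.* Round all coordinates of all $w_{l,i}$ to a common grid of mesh $p^{-24}$ with a uniform random shift. By Step 4, different members have different roundings.

Each member has at most $2p^3$ coordinates. The probability that one of them is within $p^3\xi$ of a rounding boundary is at most $4/p$. Fix a shift for which at least half of the members have no such coordinate, and let $\mathcal W$ be the set of their roundings.

By Step 3, for $a\in A_i$, the projection of $\mathcal W$ onto the indices $\{(l,i):l\in N'(a)\}$ has at most $p^{Csr_a}$ elements. By balance, each index belongs to at least $s/(2T)$ of these index sets. Shearer's inequality (Chung et al., 1986) says that if every index is covered at least $t$ times, then $|\mathcal W|^t$ is at most the product of the projection sizes. With (A.3), this gives

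$$|\mathcal W|^{s/(2T)}\le\prod_{a\in A_1\cup A_2}p^{Csr_a}\le p^{2Csg}.$$

So $|\mathcal W|\le p^{4CTg}$. Multiplying by the counts in Step 2 and by the two factors of $2$ proves (ii). ∎

### A.4 Proofs of the upper bounds

**Proof of Theorem 3.1.** Put $h:=p^{-C_1T-70}$ and divide $\mathbb R$ into intervals of length $h$. Call an interval *heavy* if its $f$-probability is at least $hp^{-7}$. The probability that some loading falls in a nonheavy interval meeting $[-\log^2p,\log^2p]$ is at most $3p^{-5}\log^2p$. Outside this event and the exceptional event of Lemma A.2, the matrix $B$ is good and lies in a cube that is a product of heavy intervals.

Fix a heavy cube that contains a good matrix, and fix one such matrix $B^0$ in it. Condition only on $B$ lying in this cube. Then $\Xi:=B-B^0$ has independent coordinates with densities at most $p^8/h$, and $\|\Xi\|_{\rm F}\le ph$.

Let $\mathcal A$ be the set of regular $B'$ with at most $k$ columns and $\|\Phi(B')-\Phi(B^0)\|\le3p^2h$. Choose a maximal subfamily $\mathcal N$ that contains $B^0$ and has no two members close. It does not depend on $\Xi$, and Lemma A.4 applies to it with $B^0$ as the reference matrix.

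Suppose a regular $B'$ with at most $k$ columns satisfies $\|\Phi(B')-\Phi(B)\|\le h^2$. Then $B'\in\mathcal A$, so it is close to some $B^1\in\mathcal N$. By Lemma A.3, $\|B'-B^1\|_{\rm F}\le12p^6h$ after a signed permutation. Expanding $\Phi$ at $B^0$ and at $B^1$ gives

$$\big\|(I-P_{B^1})\{\Phi(B^0)-\Phi(B^1)+J_{B^0}\Xi\}\big\|\le p^{13}h^2. \tag{A.4}$$

If $B^1\ne B^0$, then $g:=g(B^1)\ge1$ by Lemma A.4(i). Let the rows of the $g\times D$ matrix $O$ be the first $g$ right singular vectors of $(I-P_{B^1})J_{B^0}$. Inequality (A.4) confines $O\Xi$ to a fixed ball of radius $p^{55}h^2$.

By the Cauchy–Binet formula, some $g\times g$ minor of $O$ has modulus at least $\binom Dg^{-1/2}\ge p^{-g}$. Conditioning on the other $D-g$ coordinates shows that (A.4) has probability at most

$$(2p^{55}h^2\cdot p\cdot p^8/h)^g\le(p^{65}h)^g.$$

By Lemma A.4(ii), the probability that (A.4) holds for any $B^1\ne B^0$ is at most

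$$\sum_{g\ge1}(p^{C_1T+65}h)^g\le2p^{-5}.$$

Outside this event, $B^1=B^0$. Then $B'$ has the pattern of $B$, and $\|B'-B\|_{\rm F}\le13p^6h\le p^{-4}/2$. The asserted inequality follows from (1.2) and (R3).

The exceptional probabilities sum to less than $p^{-4}$. Since $T\le21/(1-\rho)$, we may take $C_*=42C_1+140$. ∎

**Proof of Corollary 3.2.** For regular $B$ we have $\Sigma_{aa}\le2p^4$, and hence $\mathbb E\|\hat\phi-\Phi(B)\|^2\le4p^{10}/n$. So $B$ is feasible in the definition of $\hat B$ except with probability $4p^{-4}$. In that case $\hat B$ has at most $k$ columns and

$$\|\Phi(\hat B)-\Phi(B)\|\le2p^7/\sqrt n\le p^{-C_*/(1-\rho)}.$$

Apply Theorem 3.1. ∎

**Proof of Theorem 3.3.** We use a finite-sample form of Doob's (1949) argument. Construct $\hat B$ with $(1+\rho)/2$ in place of $\rho$. Under the joint law induced by $\Pi$, Lemma 2.1 and Corollary 3.2 give $\mathbb P(\mathsf S(\hat B)\ne\mathsf S(B))\le3p^{-3}$.

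A posterior draw $B'$ has the same joint law with the data as $B$. Therefore $\mathbb P(\mathsf S(B')\ne\mathsf S(B))\le6p^{-3}$. Conditioning on $\mathsf K^+(B)=k$ multiplies this bound by at most $\bar k\le p^2$. Finally, the pattern determines the number of columns. ∎

### A.5 Proofs of the lower bounds

**Proof of Theorem 3.4.** We combine a covering argument in the style of Yang and Barron (1999) with a volume bound. Condition on $\Psi$, and put $k=\bar k$ and $\Lambda:=\log(p/s)\to\infty$. We may assume that $\epsilon<2\rho/(1-\rho)$ and that $n$ is the largest allowed integer. Then

$$\ell:=\log(\sqrt{ns}/p)=\Big(\frac\rho{1-\rho}-\frac\epsilon2\Big)\Lambda+o(1).$$

Let $\mathcal G$ be the set of $B$ for which $J_B$ is injective and

$$\|J_B^+\|_{\rm F}^2\le k\Lambda,\qquad\|BB^\top-\mathbb EBB^\top\|_{\rm F}^2\le p^2s\Lambda,\qquad\lambda_p(BB^\top)\ge\rho p/8.$$

Each condition has probability $1-o(1)$. The first follows from Lemmas 2.1 and 2.2. The second follows from Markov's inequality and $k\,\mathbb E\|\beta_1\|^4=O(p^2s)$.

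For the third, use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, with total mean $\mu I$, has smallest eigenvalue below $\mu/2$ with probability at most $pe^{-\mu/(8R)}$. Apply this to $\beta_j\beta_j^\top\mathbb 1(\|\beta_j\|^2\le2s)$. By symmetry the total mean is $\mu I$, with $\mu=(\rho/2+o(1))p$.

*Covering.* Put $\delta:=p^2/\sqrt n$. Take a maximal $\delta$-separated set $\Sigma_1,\dots,\Sigma_M$, in Frobenius norm, among the covariance matrices arising from $\mathcal G$. A volume comparison in dimension $p(p+1)/2$ gives

$$\log M\le\tfrac12p^2\ell+o(p^2\Lambda).$$

Suppose $B\in\mathcal G$ and $\|\Sigma-\Sigma_i\|_{\rm F}\le\delta$. The Kullback–Leibler divergence between the two laws of the data is at most

$$\frac{n\delta^2}{2\lambda_p(\Sigma)\lambda_p(\Sigma_i)}=O(p^2).$$

Markov's inequality for the positive part of the log likelihood ratio gives, for every event $E$,

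$$\mathbb P_\Sigma(E)\le e^{p^2\sqrt\Lambda}\,\mathbb P_{\Sigma_i}(E)+O(\Lambda^{-1/2}). \tag{A.5}$$

*Volume.* Fix an ordered pattern and an index $i$. Let $\Omega\subset\mathbb R^D$ be the set of $B\in\mathcal G$ with this pattern and $\|\Sigma-\Sigma_i\|_{\rm F}\le\delta$. On $\Omega$, the arithmetic–geometric mean inequality and the Cauchy–Binet formula give

$$(s/\Lambda)^{D/2}\le\det(J_B^\top J_B)^{1/2}\le\sum_{|I|=D}|\det(J_B)_I|.$$

The sum has at most $2^{p^2}$ terms. For each $I$, the quadratic map $\Phi_I:\mathbb R^D\to\mathbb R^D$ has at most $2^D$ nonsingular preimages of any point, by Bézout's theorem. It sends $\Omega$ into a ball of radius $\delta$. The area formula gives

$$\int_\Omega|\det(J_B)_I|\,dB\le(C\delta/\sqrt D)^D.$$

Since $f\le L$ and $\delta/\sqrt{sD}=O(e^{-\ell})$, the conditional probability of $\Omega$ is at most $v:=\exp\{-D\ell+o(p^2\Lambda)\}$.

*Summation.* There are $\binom ps^k\ge e^{D\Lambda}$ equally likely ordered patterns. Each value of $\hat{\mathsf S}$ is correct for at most $k!=e^{o(p^2)}$ of them. Summing (A.5) over patterns and over $i$, the success probability is at most

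$$o(1)+e^{p^2\sqrt\Lambda}Mv\,k!\,e^{-D\Lambda}\le o(1)+\exp\Big\{\frac{p^2}2\big((1-\rho)\ell-\rho\Lambda\big)+o(p^2\Lambda)\Big\}.$$

This tends to zero, because $(1-\rho)\ell-\rho\Lambda=-(1-\rho)\epsilon\Lambda/2+o(1)$. ∎

**Proof of Proposition 3.5.** A geometric grid together with zero gives a set $\mathcal T\subset[-1,1]$ of size $O(m\log m)$ that approximates each $x\in[-1,1]$ within $\max(|x|/m,m^{-q})$. Call the vectors $e_a+te_{a'}$, with $a\ne a'$ and $t\in\mathcal T$, *atoms*.

Any $y\in[-2p,2p]^q$ is within $2pm^{1-q}$, in every coordinate, of a combination of $q-1$ atoms with coefficients at most $2p$ in modulus. To see this, take two coordinates. Subtract a multiple of an atom that cancels the larger one and reduces the smaller one, say $u$, to modulus at most $\max(|u|/m,2pm^{-q})$. Pair this remainder with the next coordinate and repeat.

Divide the rows into consecutive groups of size $q$, the last possibly smaller. We construct $B'$ group by group, keeping track of the residual $\Phi(B)-\Phi(B')$. For the current group and each later row $b$, approximate the $q$ residual entries between that group and $b$ as above.

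For each atom $z$, split the rows $b$ that use it into batches of size $s-2$, with at most one smaller batch. If $c_b$ is the coefficient of $z$ for row $b$, add one column for each batch:

$$2p\,z+(2p)^{-1}\sum_{b\in\text{batch}}c_be_b.$$

This produces the required entries between the group and the later rows. It changes an entry between two later rows by at most $1$. Each row belongs to at most $p$ batches in total, so the unprocessed residual entries stay in $[-2p,2p]$.

The number of columns used is at most

$$\frac{(1-1/q)p^2}{2(s-2)}+O(pm\log m)=\Big(1-\frac1q+o(1)\Big)\frac{p^2}{2s}.$$

The residual entries within groups are $O(p^3)$. Cancel them exactly with $O(p)$ further columns, each having two nonzero entries of equal modulus. The diagonal of $B'B'^\top$ is then $O(p^3)$. So $p$ more columns, each with one nonzero entry, make the diagonal of $\Sigma':=B'B'^\top+\frac12p^4I$ equal to that of $\Sigma$.

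Now $\|\Sigma-\Sigma'\|_{\rm F}\le2p^2m^{1-q}$, and both matrices have smallest eigenvalue at least $p^4/2$. For $n\le m^{2q-2}$, the Kullback–Leibler divergence is $O(p^{-4})$. Pinsker's inequality completes the proof. ∎
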